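# A Residual Certificate for Convex CNN Training: A Short Proof of Exactness and Strong Duality for Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergen and Pilanci proved that training a two-layer ReLU convolutional network with average pooling and weight decay has no duality gap and is equivalent to a finite convex program, once the number of filters reaches a threshold of at most $n+1$, where $n$ is the sample size. We give a one-page proof of the whole statement. Moving one block of a minimizer of the convex program along a segment gives an inequality for its residual. This inequality yields strong duality, optimality of the reconstructed network, and a threshold of at most $n$. The proof uses no measures, Lagrange multipliers, or separation or minimax theorems. Unlike the later duality-free arguments, it never rescales or merges the neurons of a network. It also applies to max pooling.

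## 1 Introduction

The training objective of a ReLU Convolutional Neural Network (CNN) is non-convex even with one hidden layer. Infinite width restores convexity, at the price of an infinite-dimensional variable (Bengio et al., 2006; Bach, 2017). Pilanci & Ergen (2020) found an exact finite convex program for fully connected two-layer networks. Ergen & Pilanci (2021), cited below as EP, found one for CNNs whose size is polynomial when the filter size is fixed.

The main result of EP, their Theorem 2.1, compares three values: $p^*$ for the training problem, $d^*$ for its semi-infinite dual, and $q^*$ for the convex program. It says that they coincide, bounds the number of filters needed, and builds an optimal network from a solution of the convex program.

**Our contributions:**

- We derive all of these conclusions from a single relation, (7) below. It is proved by expanding a square. The only other tools are the existence of a minimum on a compact set and the linear dependence of $n+1$ vectors in $\mathbb R^n$.
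- We show that no map from networks to the convex program is needed. The residual of the convex program bounds the objective of every network, of every width, from below. Table 1 lists the steps that this removes.

*Table 1: What is used to prove each part of the theorem.*

| Claim | EP (Section 5, Appendices A.3 and A.7) | Later duality-free proofs | This paper |
|---|---|---|---|
| $d^*=q^*$ | multipliers for each cone, a second Lagrange dual, Sion's minimax theorem | not addressed | sum the equalities in (7) and apply weak duality |
| $p^*=q^*$ | a rescaling lemma, semi-infinite duality over Radon measures, and the row above | rescale the neurons, sort them by pattern and sign, merge each class | the same chain of inequalities |
| few filters | Carathéodory's theorem applied to a measure | Carathéodory's theorem or pruning | pruning, justified by (7) |

**Notation and preliminaries:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $(\cdot)_+$ for the entrywise positive part. Inequalities between vectors are entrywise. The data are arbitrary patch matrices $X_1,\dots,X_K\in\mathbb R^{n\times h}$ and labels $y\in\mathbb R^n$. The regularization parameter is $\beta>0$. The pooled response of a filter $u\in\mathbb R^h$ is

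$$\phi(u)=\sum_{k=1}^K (X_ku)_+ .$$

**Prior work:** The simplest earlier proofs of $p^*=q^*$ that we know are those of Wang et al. (2022) and Mishkin et al. (2022). They are written for fully connected networks and carry over to average pooling. Both merge neurons that share an activation pattern and an output sign. They do not involve $d^*$, so a duality argument must be added to obtain the full theorem. Kim et al. (2025) describe the optimal set through the dual optimum, starting from the known equality of the three values.

The ingredients used here are classical. The residual is the usual dual solution of the lasso (Osborne et al., 2000). The segment computation in Section 3 is the one that Bhaskar et al. (2013, Lemma 1) use for atomic norms. Certifying a network by an inequality over single neurons appears in Bach (2017) and Haeffele & Vidal (2017). The pruning step is Carathéodory's argument, as used for the lasso by Tibshirani (2013). Mishkin & Pilanci (2023) apply it to the cone-constrained group lasso, so the bound $n$ is already known.

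Our addition is to run the segment computation inside one activation cone at a time. Applying the atomic norm lemma as it stands would first require identifying both the training problem and the convex program with an atomic norm problem, which is the rescaling and merging work again. Inside a cone no such identification is needed, and the resulting inequalities together form the semi-infinite dual constraint.

### 1.1 Convolutional hyperplane arrangements

For $S\subseteq[n]$, let $D(S)$ be the diagonal matrix with ones at the positions in $S$ and zeros elsewhere. The *pattern* of a filter $u$ is the tuple $(S^1,\dots,S^K)$, where $S^k$ indexes the positive entries of $X_ku$. List the patterns as $(S_i^1,\dots,S_i^K)$ for $i\in[P]$, and put

$$C_i=\{u:\ (2D(S_i^k)-I_n)X_ku\ge0\ \text{ for all }k\},\qquad A_i=\sum_{k=1}^K D(S_i^k)X_k .$$

Each filter lies in the cone of its own pattern. On $C_i$, the entries of $X_ku$ kept by $D(S_i^k)$ are nonnegative and the others are nonpositive. Hence

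$$\text{the closed convex cones } C_1,\dots,C_P \text{ cover } \mathbb R^h,\quad\text{and}\quad \phi(u)=A_iu\ \text{ on } C_i. \tag{1}$$

This is the only property of the architecture that we use. It implies $\phi(tu)=t\phi(u)$ for $t\ge0$.

Any list of patterns whose cones cover $\mathbb R^h$ satisfies (1), so the convention for zero entries does not matter. In particular, one may keep only the patterns of the open regions cut out by the nonzero rows of $M=[X_1;\dots;X_K]$. Indeed, the union of these regions is dense, and a finite union of closed cones is closed. If $M$ has rank $r\ge1$, the number of these regions is at most

$$2\sum_{l=0}^{r-1}\binom{nK-1}{l} \tag{2}$$

(Cover, 1965). This count measures the size of the convex program and plays no part in the proof.

## 2 Two-layer CNNs

### 2.1 Two-layer CNNs with average pooling

A network $\theta=\{(u_j,w_j)\}_{j=1}^m$ has output $f_\theta=\sum_j\phi(u_j)w_j$. The training problem is

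$$p^*=\min_\theta L(\theta),\qquad L(\theta)=\frac12\|f_\theta-y\|^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+w_j^2\big). \tag{3}$$

With $G(v)=\frac12\|y\|^2-\frac12\|v-y\|^2=v^Ty-\frac12\|v\|^2$, its dual is

$$d^*=\max_{v\in\mathbb R^n}G(v)\quad\text{s.t.}\quad |v^T\phi(u)|\le\beta\ \text{ whenever }\|u\|\le1. \tag{4}$$

In the notation of Section 1.1, the convex program of EP is

$$q^*=\min_{c_i,c_i'\in C_i}\ \frac12\Big\|\sum_{i=1}^PA_i(c_i'-c_i)-y\Big\|^2+\beta\sum_{i=1}^P\big(\|c_i\|+\|c_i'\|\big). \tag{5}$$

We call the $2P$ vectors $c_i,c_i'$ its *blocks*. That the three optima are attained is part of what we prove.

**Theorem 2.1** (EP, Theorem 2.1, with $n$ in place of $n+1$).

*(a) Program (5) has a minimizer with at most $n$ nonzero blocks.*

*(b) Let $\{c_i,c_i'\}$ be any minimizer of (5), and let $m^*$ be its number of nonzero blocks. For every $m\ge m^*$,*

$$p^*=d^*=q^*.$$

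*An optimal network $\theta^*$ for (3) consists of the $m^*$ pairs*

$$\Big(\frac{c_i'}{\sqrt{\|c_i'\|}},\ \sqrt{\|c_i'\|}\Big)\ \text{ for }c_i'\ne0,\qquad \Big(\frac{c_i}{\sqrt{\|c_i\|}},\ -\sqrt{\|c_i\|}\Big)\ \text{ for }c_i\ne0,$$

*together with $m-m^*$ zero pairs. Its residual $y-f_{\theta^*}$ is optimal for (4).*

Program (5) has $2hP$ variables and $2nKP$ linear constraints. With one pattern per open region, (2) makes both counts polynomial in $n$ and $K$ for fixed $h$.

**Remark 2.1.** The bound on $m^*$ must refer to a suitable minimizer, both here and in EP. Appendix A.1 gives a minimizer with more than $n+1$ nonzero blocks.

### 2.2 Two-layer CNNs with max pooling

Put $X_0=0$. The max-pooled response is the entrywise maximum $\phi_{\max}(u)=\max_{0\le k\le K}X_ku$. For a map $\kappa:[n]\to\{0,\dots,K\}$, let $A_\kappa$ be the matrix whose $s$-th row is the $s$-th row of $X_{\kappa(s)}$, and let

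$$C_\kappa=\{u:\ A_\kappa u\ge X_ku\ \text{ for }0\le k\le K\}.$$

**Theorem 2.2.** *Theorem 2.1 holds for $\phi_{\max}$, with the pairs $(A_\kappa,C_\kappa)$ in place of $(A_i,C_i)$. For fixed $h$, a number of pairs polynomial in $n$ and $K$ suffices.*

Appendix A.2 contains the proof and explains why these cones differ from those printed in EP.

## 3 Proof of the main result (Theorem 2.1)

Index the blocks by $a\in[2P]$. For $i\in[P]$, set

$$z_i=c_i',\qquad z_{P+i}=c_i,\qquad B_i=A_i,\qquad B_{P+i}=-A_i,\qquad C_{P+i}=C_i .$$

By (1), on $C_a$ we have $B_au=\phi(u)$ if $a\le P$, and $B_au=-\phi(u)$ if $a>P$. Program (5) becomes

$$\min_{z_a\in C_a}\ \frac12\Big\|y-\sum_aB_az_a\Big\|^2+\beta\sum_a\|z_a\|. \tag{6}$$

The feasible set is closed and contains $0$. The objective is continuous and has bounded sublevel sets, since $\beta>0$. Hence a minimizer exists. Fix any minimizer $z$, and let $v^*=y-\sum_aB_az_a$ be its residual.

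**The certificate.** We claim that for every $a$,

$$\boxed{\ v^{*T}B_au\le\beta\|u\|\quad\text{for all }u\in C_a,\ \text{ with equality at }u=z_a.\ } \tag{7}$$

Write $g(u)=\beta\|u\|-v^{*T}B_au$. For $u\in C_a$ and $0<t\le1$, replace the block $z_a$ by $(1-t)z_a+tu\in C_a$. The residual becomes $v^*-tB_a(u-z_a)$, and the norm of the new block is at most $(1-t)\|z_a\|+t\|u\|$. The objective cannot decrease, so expanding the square gives

$$0\le t\big(g(u)-g(z_a)\big)+\frac{t^2}{2}\|B_a(u-z_a)\|^2 .$$

Dividing by $t$ and letting $t\to0$ gives $g(u)\ge g(z_a)$. The choices $u=0$ and $u=2z_a$ force $g(z_a)=0$. This proves (7).

**The three values.** Every $u\in\mathbb R^h$ lies in some $C_i=C_{P+i}$. Applying (7) to both indices gives $|v^{*T}\phi(u)|\le\beta\|u\|$, so $v^*$ is feasible for (4). Summing the equalities in (7) gives $\beta\sum_a\|z_a\|=v^{*T}(y-v^*)$. Therefore

$$q^*=\tfrac12\|v^*\|^2+v^{*T}(y-v^*)=G(v^*)\le d^*.$$

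Next, let $v$ be feasible for (4) and let $\theta$ be any network. By homogeneity of $\phi$,

$$v^Tf_\theta\le\beta\sum_j\|u_j\|\,|w_j|\le\frac\beta2\sum_j\big(\|u_j\|^2+w_j^2\big).$$

Adding $v^T(y-f_\theta)-\frac12\|v\|^2\le\frac12\|y-f_\theta\|^2$ gives $G(v)\le L(\theta)$. Hence $d^*\le p^*$.

Finally, the pair of $\theta^*$ built from a block $z_a\ne0$ contributes $\pm\phi(z_a)=B_az_a$ to the output and $\beta\|z_a\|$ to the weight decay. Thus $L(\theta^*)=q^*$, and for $m\ge m^*$,

$$q^*=G(v^*)\le d^*\le p^*\le L(\theta^*)=q^*.$$

Equality holds throughout, which proves (b).

**The number of filters.** Choose the minimizer $z$ with as few nonzero blocks as possible, and suppose it has more than $n$. The corresponding vectors $B_az_a\in\mathbb R^n$ satisfy a nontrivial relation $\sum_{a:\,z_a\ne0}\lambda_aB_az_a=0$. Dividing by a coefficient of largest absolute value, we may assume $\max_a\lambda_a=1$.

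Replace each nonzero $z_a$ by $(1-\lambda_a)z_a\in C_a$. The residual is unchanged. So is the penalty, because (7) gives

$$\beta\sum_a\lambda_a\|z_a\|=v^{*T}\sum_a\lambda_aB_az_a=0 .$$

We obtain a minimizer with fewer nonzero blocks, a contradiction. This proves (a). ∎

## 4 Concluding remarks

The convex program has a block for each activation cone and each sign. Its first-order condition therefore tests the residual against every possible filter, and this test is the dual constraint. Exactness and strong duality follow together, for any response that is linear on each of finitely many closed convex cones covering the filter space. Appendix A.3 extends the argument to other convex losses. We make no claim about the separate results of EP on deeper architectures (their Theorems 3.1 and 4.1).

## A Appendix

Nothing below is needed for Theorem 2.1.

### A.1 A minimizer with more than $n+1$ nonzero blocks

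Take $n=1$, $h=2$, and the four patches $(\pm1,0)$ and $(0,\pm1)$, so that $\phi(u)=\|u\|_1$. Let $y=9$ and $\beta=\sqrt2$.

The four closed quadrants are among the cones $C_i$. For each of them, let $c_i'$ be the vector $(\pm1,\pm1)$ that it contains, and set all other blocks to zero. The output is $8$, and the objective of (5) is $\frac12+8=\frac{17}2$.

The point $v=1$ is feasible for (4), since $\|u\|_1\le\sqrt2\|u\|$, and $G(1)=\frac{17}2$. Hence $q^*=d^*\ge\frac{17}2$. The chosen point is therefore a minimizer, and it has $4>n+1$ nonzero blocks.

### A.2 Proof of Theorem 2.2

Every $u$ lies in $C_\kappa$ when $\kappa(s)$ is an index $k$ maximizing $(X_ku)_s$. On $C_\kappa$ we have $\phi_{\max}(u)=A_\kappa u$. Thus (1) holds, and Section 3 applies unchanged.

For the count, consider the hyperplanes normal to the nonzero rows of $X_k-X_l$, where $0\le k<l\le K$. On each open region of this arrangement, the order of $(X_0u)_s,\dots,(X_Ku)_s$ is fixed for every $s$. Each region therefore lies in a single $C_\kappa$, and one such closed cone per region covers $\mathbb R^h$. The number of regions is bounded by (2), with $nK(K+1)/2$ in place of $nK$. If $M=0$, one cone suffices. ∎

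EP state the max-pooling problem with constraints $\|u_j\|\le1$ and penalty $\beta\sum_j|w_j|$. The same proof covers this form. Weak duality uses $v^Tf_\theta\le\beta\sum_j|w_j|$, and the optimal pairs are $(z_a/\|z_a\|,\pm\|z_a\|)$.

The program printed in their Theorem 2.2 uses one mask both for the sign of a patch and for its being the largest. Read literally, this is too restrictive. For $n=h=1$, $X_1=1$ and $X_2=2$, its constraints force every block with a nonzero mask to vanish. With $y=\beta=1$ its value is then $\frac12$, while the network $(u,w)=(1,\frac14)$ has objective $\frac38$ in the form above. The cones $C_\kappa$ avoid this by leaving the signs of the losing patches free.

### A.3 Extension to other convex loss functions

Replace the squared loss in (3) and (5) by a convex function $\ell:\mathbb R^n\to\mathbb R$ that is bounded below. In (4), set $G(v)=\inf_f\{\ell(f)+v^Tf\}$. Then Theorem 2.1 holds, with the residual replaced by the negative of a suitable subgradient of $\ell$.

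*Proof.* A minimizer $z$ exists as before. Write $Bz=\sum_aB_az_a$, and let $R$ equal $\beta\sum_a\|z_a\|$ on the feasible set and $+\infty$ elsewhere. For a finite convex $\ell$, a linear map $B$ and a proper convex $R$,

$$\partial(\ell\circ B+R)(z)=B^T\partial\ell(Bz)+\partial R(z)$$

(Rockafellar, 1970, Theorems 23.8 and 23.9). Hence some $v^*$ satisfies $-v^*\in\partial\ell(Bz)$ and $B^Tv^*\in\partial R(z)$.

Applied to a change in one block, the second inclusion says that $g(u)\ge g(z_a)$ on $C_a$. This gives (7) as before. The first inclusion gives $G(v^*)=\ell(Bz)+v^{*T}Bz$, which equals $q^*$ by (7). For every feasible $v$ and every network $\theta$, we have $G(v)\le\ell(f_\theta)+v^Tf_\theta\le L(\theta)$. The construction of $\theta^*$ and the pruning step preserve both the output and the penalty, so they apply unchanged. ∎
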